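\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Hardness of Near-Optimal Scheduling over\\ Hidden Markov Fading Channels with ARQ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether low-complexity throughput-optimal scheduling, under ARQ feedback and an average transmission budget, extends beyond two-state Markov ON/OFF channels. We let the ON/OFF state be a function of a known ergodic Markov chain with $n$ states, and show that the problem is then hard even for one user. Fix a positively correlated two-state chain, and let $c$ be the best number of packets per transmission achievable over it. For every small $\epsilon$ there is a small constant budget $M$ for which it is NP-hard to tell whether the largest supportable arrival rate is at least $(1-\epsilon)M$ or at most $(c+\epsilon)M$. This holds among channels that agree with the two-state chain in all but a small fraction of slots. A simple two-state rule attains $(c-\epsilon)M$ on all such channels, so the threshold is sharp. Without any complexity assumption, we also show that frames which start with no channel information need length $n^{\Theta(1)}$ in the worst case to reach a small fixed accuracy. In contrast, if the ON/OFF state is also reported in unscheduled slots, then $O(\log n)$ slots suffice and there is a polynomial-time additive approximation scheme.
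\end{abstract}

\section{Introduction}

A scheduler that relies on ARQ feedback sees a fading channel only in the slots in which it transmits. When the channel has memory, every transmission is therefore also a measurement. For two-state Markov ON/OFF channels, this tradeoff has been studied through Whittle's relaxation of the restless bandit problem \cite{Whittle}, which yields closed-form indices \cite{LiuZhao} and constant-factor approximations \cite{GMS}, and through round-robin policies \cite{LiNeely}. See \cite{NinoMora} for a recent review.

Ouyang, Eryilmaz and Shroff \cite{OES} considered random arrivals and a constraint on the long-term \emph{average} number of transmissions. They showed that weighting Whittle's index by the queue length, frame by frame, is throughput optimal, at a cost nearly linear in the number of users. Among the directions they left open are larger channel state spaces and feedback from unscheduled users.

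There are two reasons to expect their result to survive a larger state space, at least approximately. First, the average constraint decouples the users, so only single-user problems have to be solved. Second, hidden Markov processes are easy to predict on average. Sharan, Kakade, Liang and Valiant \cite{SKLV} proved that the last $O(\log n)$ outputs of an $n$-state process predict the next one almost as well as the whole past, whatever the mixing time.

The hardness results that we know of do not contradict this expectation. The PSPACE-hardness of restless bandits \cite{PT} uses many arms and a per-slot constraint. The inapproximability of general partially observable decision processes \cite{LGM,MHC} uses actions that steer the hidden state, which a scheduler cannot do. The closest work concerns observing an uncontrolled process. Krause and Guestrin \cite{KG} showed that choosing observations is tractable on chain models and intractable on polytrees. Grigore and Kiefer \cite{GK} showed that it is undecidable whether a monitor of a labelled Markov chain can keep its expected number of observations below a threshold without losing any detection probability. That theorem concerns an exact threshold and a different objective. For long-run throughput over an ergodic channel, approximation is always possible given enough time (Lemma~\ref{lem:frame}), and the question is what it costs.

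In this paper we show that the expectation is false, already for one user. We obtain the following results.

\noindent$\bullet$ We prove a \emph{sharp NP-hardness threshold} (Proposition~\ref{prop:hard}). For a suitable small constant budget, it is NP-hard to distinguish channels on which almost every transmission can succeed from channels on which a two-state rule is almost optimal. Hence, unless P${}={}$NP, the stability region has no polynomial-time additive approximation scheme and no constant-factor approximation. The same holds for the value of Whittle's relaxation with a single hidden Markov arm.

\noindent$\bullet$ We determine the worst-case \emph{frame length} up to the constant in the exponent, for frames that start with no channel information. For any fixed accuracy, $n^{O(1)}$ slots suffice (Lemma~\ref{lem:frame}). For a small fixed accuracy, $n^{\Omega(1)}$ slots are necessary (Proposition~\ref{prop:frame}). With feedback from unscheduled slots, the argument of \cite{SKLV} gives $O(\log n)$ slots and an approximation scheme (Lemma~\ref{lem:genie}). Thus the short-memory phenomenon of \cite{SKLV} fails exponentially when observations are paid for.

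\section{System Model}

\subsection{Downlink Scheduling Problem}

We use the model of \cite{OES} with one user and a larger state space. A \emph{channel} consists of an irreducible aperiodic Markov chain $S[t]$ on $n\geq2$ states, with rational transition probabilities, and a set of ON states. We write $C[t]=1$ if $S[t]$ is ON and $C[t]=0$ otherwise. The scheduler knows this description and cannot influence $S[t]$. Unless stated otherwise, $S[0]$ has the stationary distribution.

In slot $t$ the scheduler chooses $a[t]\in\{0,1\}$. If $a[t]=1$, it transmits a packet (a dummy one if the queue is empty) and then learns $C[t]$ from an ACK or NACK. If $a[t]=0$, it learns nothing. A policy chooses $a[t]$ as a function of the past feedback and of a random seed $\xi$ that is independent of the channel. It must satisfy
\begin{align}
\limsup_{T\to\infty}\frac1T\E\Big[\sum_{t=0}^{T-1}a[t]\Big]\leq M, \label{eq:budget}
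\end{align}
where $M\in(0,1]$. Arrivals $A[t]$ are i.i.d.\ with mean $\lambda$, and may be regarded as part of $\xi$. The queue obeys $q[t+1]=\max\{0,q[t]-a[t]C[t]\}+A[t]$.

\subsection{Channels Close to a Two-State Chain}

Fix rational numbers $0<p_{01}<p_{11}<1$. Let $Y[t]$ be the stationary two-state chain with $\Pr(Y[t+1]=1\mid Y[t]=i)=p_{i1}$, and put
\begin{align}
b_s=\frac{p_{01}}{1+p_{01}-p_{11}},\qquad c=\frac{b_s}{1-p_{11}+b_s}. \nonumber
\end{align}
Here $b_s$ is the stationary ON probability. The constant $c$ is Whittle's index at belief $b_s$ \cite{LiuZhao}, and is called $c_\infty$ in \cite{LiNeely}. It is the supremum of the number of packets per transmission achievable over $Y$.

A channel is \emph{$\eta$-close} if it can be coupled with $Y$ so that $\Pr(C[t]\neq Y[t])\leq\eta$ for all $t$. For small $\eta$, such a channel is positively correlated in the sense of \cite{OES}.

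\subsection{Stability Region and Achievable Rate}

The queue is stable if $q[t]$ has a limiting distribution. The stability region $\Lambda$ is the closure of the set of rates $\lambda$ for which some policy satisfying (\ref{eq:budget}) is stable. The achievable rate is
\begin{align}
\gamma(M)=\sup\ \liminf_{T\to\infty}\frac1T\E\Big[\sum_{t=0}^{T-1}a[t]C[t]\Big], \nonumber
\end{align}
with the supremum over policies satisfying (\ref{eq:budget}). This is also the value of Whittle's relaxation for one arm. We write $\gamma^\nu(M)$ for the same quantity when $S[0]$ has a known distribution $\nu$.

A \emph{$T$-frame policy} runs for $T$ slots from the stationary distribution. Its \emph{usage} and \emph{throughput} are its expected numbers of transmissions and of ACKs, each divided by $T$. Let $\gamma_T(M)$ be the largest throughput at usage at most $M$. Throughput never exceeds usage, so running a policy only with probability $M/(M+x)$ shows that
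\begin{align}
\gamma_T(M+x)\leq\gamma_T(M)+x,\qquad x\geq0. \label{eq:scale}
\end{align}

\section{Achievable Throughput over Time Frames}

This section gives the positive results against which the lower bounds are measured.

\subsection{Frames of Polynomial Length}

The first lemma holds whatever the mixing time of the channel. It is proved in Appendix~\ref{app:frame}.

\begin{lemma}\label{lem:frame}
For every channel and every $\nu$, $M$ and $T$, we have $\gamma_T(M)\leq\gamma^\nu(M)$. If $K\geq2$ is an integer and $T\geq K^2n^{(K^2\ln K)/2}$, then
\begin{align}
\gamma_T(M)\geq\gamma^\nu(M)-7/K. \nonumber
\end{align}
In particular, $\gamma^\nu(M)=\gamma(M)=\lim_{T\to\infty}\gamma_T(M)$.
\end{lemma}

\begin{corollary}\label{cor:region}
The stability region is $\Lambda=[0,\gamma(M)]$.
\end{corollary}

\noindent\textbf{Proof:} If the queue is stable, then $q[t]/t\to0$ in probability. The departure rate therefore tends to $\lambda$ in probability, and $\lambda\leq\gamma(M)$. Conversely, if $\lambda<\gamma(M)$, choose $T$ with $\gamma_T(M)>\lambda$. Repeat the optimal $T$-frame policy with fresh seeds and a uniformly random frame offset. Since the chain is mixing, the service process is stationary and ergodic, with mean greater than $\lambda$. Loynes' theorem \cite{Loynes} gives stability. \hfill$\blacksquare$

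\subsection{Feedback from Unscheduled Slots}

Suppose that, as in the genie-aided system of \cite{OES}, $C[t]$ is reported after every slot. We mark the corresponding quantities with the superscript $\mathrm{gen}$. The next lemma adapts \cite[Proposition~1]{SKLV}; see Appendix~\ref{app:genie}.

\begin{lemma}\label{lem:genie}
For every channel and every $M$ and $T$,
\begin{align}
0\leq\gamma^{\mathrm{gen}}(M)-\gamma^{\mathrm{gen}}_T(M)\leq\sqrt{(\ln n)/(2T)}. \nonumber
\end{align}
For $\delta\in(0,1)$, a frame policy with throughput within $\delta$ of $\gamma^{\mathrm{gen}}(M)$ can be computed with $n^{O(1/\delta^2)}$ arithmetic operations.
\end{lemma}

\subsection{A Two-State Rule}

\begin{lemma}\label{lem:rule}
For every $\epsilon>0$ there are $\eta_0,M_0>0$ such that the following holds for $M\leq M_0$. One frame policy, depending only on $p_{01},p_{11},\epsilon$ and $M$, has usage at most $M$ and throughput at least $(c-\epsilon)M$ on every $\eta_0$-close channel.
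\end{lemma}

\noindent\textbf{Proof:} Transmit until the first NACK or the end of the frame. Over $Y$, the expected number of ACKs is $s=b_s(1-p_{11}^T)/(1-p_{11})$. Over an $\eta_0$-close channel it is within $\eta_0T^2$ of $s$, and there is at most one NACK. For $M\leq M_0:=1/T$, run this rule with probability $MT/(1+s+\eta_0T^2)$. The usage is at most $M$, and the throughput is at least $M(s-\eta_0T^2)/(1+s+\eta_0T^2)$. Since $s/(1+s)\to c$ as $T\to\infty$, it suffices to take $T$ large and then $\eta_0$ small. \hfill$\blacksquare$

\section{Lower Bounds under ARQ Feedback}

Fix $\epsilon\in(0,(1-c)/3)$ and $\eta\in(0,\eta_0]$, with $\eta_0$ and $M_0$ as in Lemma~\ref{lem:rule}. The next two propositions are our main results. They are proved in Appendix~\ref{app:main}, using the channel of Section~\ref{sec:channel}.

\begin{proposition}\label{prop:hard}
There is a rational $M\in(0,M_0]$, depending only on $p_{01},p_{11},\epsilon$ and $\eta$, for which it is NP-hard to distinguish $\eta$-close channels with
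\begin{align}
\gamma(M)\geq(1-\epsilon)M \nonumber
\end{align}
from $\eta$-close channels with
\begin{align}
\gamma(M)\leq(c+\epsilon)M. \nonumber
\end{align}
\end{proposition}

\begin{proposition}\label{prop:frame}
For the same $M$, there is $\alpha>0$ such that, for infinitely many $n$, there are two $\eta$-close channels with at most $n$ states and the following properties.

\noindent(i) The law of any $T\leq n^\alpha$ consecutive values of $C[t]$ is the same for both channels.

\noindent(ii) The first channel has $\gamma(M)\geq(1-\epsilon)M$, and the second has $\gamma(M)\leq(c+\epsilon)M$.

\noindent Consequently, the first channel has $\gamma_T(M)\leq(c+\epsilon)M$ for all $T\leq n^\alpha$.
\end{proposition}

\begin{corollary}\label{cor:alg}
(i) Unless P${}={}$NP, there is a constant $\delta>0$ such that no polynomial-time algorithm, given a channel and $M$, computes $\gamma(M)$ within additive error $\delta$. Nor does any such algorithm approximate $\gamma(M)$ within a constant factor.

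\noindent(ii) Let $M$ be as above and let $T(n)$ be a polynomial. Unless NP${}\subseteq{}$BPP, no randomized polynomial-time scheduler, given the channel description, has usage at most $M$ and throughput at least $(c+2\epsilon)M$ over the first $T(n)$ slots of every $\eta$-close channel with $\gamma(M)\geq(1-\epsilon)M$.
\end{corollary}

\noindent\textbf{Proof:} For (i), take $\delta=(1-c-2\epsilon)M/3$, and note that $c$ and $\epsilon$ can be made arbitrarily small. For (ii), consider the quantity $\text{throughput}-(\text{usage}-M)^+$. In the first case of Proposition~\ref{prop:hard} it would be at least $(c+2\epsilon)M$. In the second it is at most $(c+\epsilon)M$, by (\ref{eq:scale}) and Lemma~\ref{lem:frame}. Simulation estimates it within $\epsilon M/3$ in polynomial time. \hfill$\blacksquare$

\vspace{4pt}\noindent\textbf{Remarks:}

\noindent(1) The gap in Proposition~\ref{prop:hard} cannot be widened, apart from the $\epsilon$ terms. Every $\eta$-close channel has $(c-\epsilon)M\leq\gamma(M)\leq M$.

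\noindent(2) The obstacle in Corollary~\ref{cor:alg}(ii) is purely computational. By Lemma~\ref{lem:frame}, policies with the stated performance exist once the polynomial $T(n)$ is large enough.

\noindent(3) The drift analysis of \cite{OES} rests on its Lemma~6, by which a frame nearly attains the long-run rate from every initial belief. Proposition~\ref{prop:frame} shows that such a statement for $n$-state channels, at a small fixed accuracy, requires frames of length $n^{\Omega(1)}$. The proposition does not restrict policies that carry information between frames.

\noindent(4) These are worst-case results. The budget $M$ is constant but very small, and $\eta$-closeness is obtained by inserting long stretches of $Y$. The construction also uses error-free feedback. We make no claim about structured fading models such as birth--death chains.

\section{Construction of the Hard Channel}\label{sec:channel}

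The channel contains ON bursts at secret locations, and it transmits these locations ahead of time in encrypted form. A scheduler that knows the current keys can decrypt the next ones by reading a small part of the channel. A scheduler that does not know them must read a large part, which costs more than the bursts are worth. The keys form a hierarchy of time scales, so that heavy reading for some period pays off only for a comparable period. The top key can be obtained cheaply only through a small vertex cover of a hypergraph.

The main difficulty is to use \emph{constant} memory per time scale, since a logarithmic number of scales must fit into polynomially many states. We achieve this by arranging the reading patterns as parallel lines of secret slope in a finite plane.

Two standard tools appear along the way: coset coding \cite{OW}, and one-time-pad secret sharing for AND and OR conditions \cite{BL}. The cost of falling out of step with a stateful policy under bandit feedback was studied, in an adversarial setting, in \cite{FKT}.

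\subsection{Parameters}

Let $h$ be a large integer, let $H=2^h$, and let $\F$ be the field with $H$ elements, identified with the $h$-bit strings. Put
\begin{align}
&d=2hH,\qquad \ell=8d,\qquad w=2h,\qquad V=h\ell w,\nonumber\\
&D=\big\lceil 2H^2V\max\{h,1/\eta\}\big\rceil,\qquad M=(1+4/h)V/D. \nonumber
\end{align}
Fix a binary $d\times\ell$ matrix $G$ such that $uG$ has weight greater than $\ell/4$ for every $u\neq0$. A random matrix fails with probability at most $2^de^{-\ell/8}<1$, so $G$ exists. Any $3\ell/4$ of its columns span $\F_2^d$.

We use the following theorem of Dinur, Guruswami, Khot and Regev \cite{DGKR}. \emph{For every $k\geq3$ and $\delta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs on $m$ vertices that have a vertex cover of size at most $(\frac1{k-1}+\delta)m$ from those whose vertex covers all have size at least $(1-\delta)m$.} (Their weighted instances are made unweighted by duplicating vertices, as they note.)

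Take $k=2H+1$ and $\delta=1/(2H)$. It is then NP-hard to distinguish a cover of size at most $m/H$ from the case in which all covers have size at least $m/2$.

Let a $k$-uniform hypergraph with $m$ vertices and nonempty edge set $\mathcal E$ be given. We may assume that $m$ is large enough that $\lceil\log_2|\mathcal E|\rceil+kd\leq m/H$. Choose $J\geq2$ with $H^{J+1}\geq2hm|\mathcal E|$, and put $R=\lceil H^{J+1}/m\rceil$. Then
\begin{align}
H^{J+1}\leq Rm\leq2H^{J+1},\qquad R\geq2h|\mathcal E|. \label{eq:R}
\end{align}

\subsection{Words, Windows and Lanes}

All random choices below are independent of one another and of $Y$.

A \emph{cell} consists of $w$ slots, exactly one of which is ON. Its position is uniform on $\{0,\ldots,w-1\}$, and the parity of this position is the bit of the cell. A \emph{word} consists of $\ell$ cells. If their bits form the vector $z$, the \emph{value} of the word is $Gz\in\F_2^d$. To \emph{announce} a binary string is to write it on the channel, one bit per slot.

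Time is divided into \emph{epochs}. Each epoch consists of a \emph{test} followed by $H^J$ \emph{blocks}. Number the blocks consecutively across epochs. For $0\leq j\leq J$, partition them into consecutive groups of $H^j$ blocks, called \emph{windows of level $j$}. A window $W$ of level $j\geq1$ has $H$ \emph{children} $W_x$, $x\in\F$, of level $j-1$. Every window has a uniform \emph{key} in $\F^2$. The first coordinate of the key is the \emph{slope} $\sigma_W$.

Every block contains $H$ words, indexed by $\F$. The words of a window are partitioned into $H$ \emph{lanes}. Lane $y\in\F$ of a block is its word $y$. For higher levels,
\begin{align}
\text{lane $y$ of $W$}=\bigcup_{x\in\F}\big(\text{lane $y+\sigma_Wx$ of $W_x$}\big). \label{eq:lane}
\end{align}
Thus a lane contains one word from each block of the window.

Every block also draws an \emph{owner level} $o\in\{1,\ldots,J\}$, with $\Pr(o=j)=2^{-j}$ for $j<J$ and $\Pr(o=J)=2^{1-J}$. The block is \emph{owned} by the level-$o$ window that contains it. For a window $U$ of level $j\geq1$ we define two objects.

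\noindent$\bullet$ The \emph{mask} $z_U(y)\in\F_2^d$ is the sum of the values of those words of lane $y$ of $U$ that lie in blocks owned by $U$.

\noindent$\bullet$ The \emph{secret} $s_U\in\F_2^d$ is the concatenation of the keys of the $H$ children of the \emph{next} window of level $j$. We call $U$ the \emph{carrier} of these children.

The carrier of a level-$J$ window is the test of its epoch. The secret of the test is the key of that window, padded with zeros to $d$ bits.

\subsection{Channel Evolution}

\noindent\textbf{A block} consists of five parts, in this order.
\begin{enumerate}
\item Its $H$ words.
\item An announcement of $o$, as $o-1$ ones followed by a zero.
\item A \emph{burst field} of $H^2$ segments of $V$ slots each. The segment indexed by the key of the block is ON, and the others are OFF.
\item For each window $U$ of level at least $1$ that ends with this block, an announcement of the $H$ strings $s_U+z_U(y)$, $y\in\F$.
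\item $D$ slots in which $C[t]=Y[t]$.
\end{enumerate}

\noindent\textbf{A test} consists of $R$ rounds and a final announcement. Round $r$ contains $m$ words, one per vertex. It then announces a uniformly random edge and, for each of the $k$ vertices of that edge, the value of its word plus $\kappa_r$. Here $\kappa_r$ is uniform on $\F_2^d$. The final announcement is the secret of the test plus $\sum_r\kappa_r$.

By Lemma~\ref{lem:frame}, we may choose the initial distribution $\nu$ freely. We start at the beginning of an epoch, with $Y[0]$ stationary. The children of the first window of each positive level have no carrier, and we set their keys to zero.

The next three lemmas hold for all sufficiently large $h$. The first two are proved in Appendix~\ref{app:yes}, and the third in Appendix~\ref{app:no}.

\begin{lemma}\label{lem:size}
The construction is an $\eta$-close channel with $2^{O(J+\log m)}$ states, and can be written down in time $2^{O(J+\log m)}$. The implied constants depend only on $h,\eta,p_{01},p_{11}$.
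\end{lemma}

\begin{lemma}\label{lem:yes}
If the hypergraph has a vertex cover of size at most $m/H$, then $\gamma(M)\geq(1-5/h)M$.
\end{lemma}

\begin{lemma}\label{lem:no}
If every vertex cover has size at least $m/2$, then $\gamma(M)\leq(c+2/h)M$.
\end{lemma}

\section{Conclusion}

An average transmission constraint removes the dependence between users, but this does not make scheduling with ARQ feedback tractable once the channel has many hidden states. For one user and a small constant budget, it is NP-hard to detect any fixed improvement over a two-state rule, and near-optimal frames must have polynomial length. With feedback in every slot, both obstacles disappear at any fixed additive accuracy. It remains open whether the approximation problem is PSPACE-hard, what the exact exponent of the frame length is, and whether the lower bounds persist when every acknowledgement is noisy.

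\appendices

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

Repeating a $T$-frame policy with fresh seeds gives $\gamma_T(M)\leq\gamma^\nu(M)$, because the law of $S[t]$ tends to the stationary one.

For the other direction we combine the information bound of \cite{SKLV} with a pigeonhole over scales, in the manner of the entropy decrement argument \cite{Tao}. Let $\phi$ satisfy (\ref{eq:budget}) and achieve rate $\gamma_\phi$ from $\nu$. Write $C[u,v)$ for $(C[u],\ldots,C[v-1])$, and let $Z_u=(\xi,C[0,u))$. Given $S[u]$, the future of the channel is independent of $Z_u$. Hence
\begin{align}
I\big(Z_u;C[u,v)\big)\leq\ln n\qquad\text{for all }v>u. \label{eq:info}
\end{align}
Let $r=\lceil(K^2\ln n)/2\rceil$, and for $0\leq i<r$ put
\begin{align}
I_i(u)=I\big(Z_u;\,C[u+K^i,u+K^{i+1})\ \big|\ C[u,u+K^i)\big). \nonumber
\end{align}
The chain rule and (\ref{eq:info}) give $\sum_iI_i(u)\leq\ln n$. Let $u$ be uniform on $\{0,\ldots,\bar u-1\}$. Then for some $i$ the average of $I_i(u)$ is at most $2/K^2$.

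Consider the following $K^{i+1}$-frame policy. Draw $u$. Transmit in the first $K^i$ slots, and call the observed string $x$. Sample $Z'$ from the law of $Z_u$ given $C[u,u+K^i)=x$, choosing it arbitrarily if this event has probability zero. In the remaining slots, act as $\phi$ would from time $u+K^i$ on, using the fictitious past $(Z',x)$ and the real feedback.

Suppose first that the frame has the law of $C[u,u+K^{i+1})$. The divergence of the law of $(Z_u,C[u,u+K^{i+1}))$ from the joint law of $Z'$ and the frame is exactly $I_i(u)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{I_i(u)/2}$, whose average is at most $1/K$. Giving the frame the stationary law instead adds a distance that tends to zero as $u\to\infty$. The first $K^i$ slots change usage and throughput by at most another $1/K$.

For large $\bar u$, the policy therefore has throughput at least $\gamma_\phi-3/K$ and usage at most $M+3/K$. By (\ref{eq:scale}), $\gamma_{K^{i+1}}(M)\geq\gamma_\phi-6/K$. Finally, the hypothesis on $T$ implies $T\geq K^{r+1}$. Filling $T$ slots with frames of length $K^{i+1}\leq T/K$, and idling in the remainder, loses at most $1/K$. \hfill$\blacksquare$

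\section{Proof of Lemma~\ref{lem:genie}}\label{app:genie}

The lower inequality follows by repeating frames. For the upper one, take a genie-aided policy satisfying (\ref{eq:budget}) and a starting slot $u$. Let $\pi_s$ and $\hat\pi_s$ be the conditional probabilities that $C[u+s]=1$, given $(Z_u,C[u,u+s))$ and given $C[u,u+s)$, respectively. The chain rule, (\ref{eq:info}), Pinsker's inequality and concavity give
\begin{align}
\frac1T\sum_{s=0}^{T-1}\E|\pi_s-\hat\pi_s|\leq\sqrt{(\ln n)/(2T)}. \nonumber
\end{align}
Let the frame policy transmit in its slot $s$ with probability $\E[a[u+s]\mid C[u,u+s)]$. This preserves the expected number of transmissions. It changes the expected number of ACKs in that slot from $\E[a[u+s]\pi_s]$ to $\E[a[u+s]\hat\pi_s]$. Now average over $u<\bar u$, let $\bar u\to\infty$, and apply (\ref{eq:scale}), which also holds with the genie.

Computing $\gamma_T^{\mathrm{gen}}(M)$ is a fractional knapsack problem. It has one item for each binary string $x$ of length less than $T$, with weight $\Pr(x)/T$ and value $\Pr(x1)/T$. Taking $T=\lceil(\ln n)/(2\delta^2)\rceil$ gives the stated cost. \hfill$\blacksquare$

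\section{Proofs of Lemmas~\ref{lem:size} and \ref{lem:yes}}\label{app:yes}

\subsection{Slot Counts}

We average over an epoch, charging the test to its $H^J$ blocks. By (\ref{eq:R}), a test contains at most $2H$ words per block. The expected number of announcement slots per block is at most
\begin{align}
2+Hd\sum_{j\geq1}H^{-j}+\frac{Rm/H+d}{H^J}\leq2d+5\leq\frac Vh. \label{eq:announce}
\end{align}
A word occupies $\ell w=V/h$ slots. Hence the expected number of slots per block outside part 5 is at most $3HV/h+V/h+H^2V\leq2H^2V$. The mean number $\tau$ of slots per block therefore satisfies
\begin{align}
D\leq\tau\leq(1+1/h)D, \label{eq:tau}
\end{align}
and the long-run fraction of slots outside part 5 is at most $\eta$.

\subsection{Proof of Lemma~\ref{lem:size}}

The process is Markov if its state records the following data, each discarded once it is no longer needed.

\noindent$\bullet$ The position within the epoch, $Y[t]$, the ON position of the current cell, and the current owner level.

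\noindent$\bullet$ The key of the current level-$J$ window. For each level $j\geq1$, the keys of the children of the current window and its $H$ partial masks. In part 4, the newly drawn secret replaces these keys.

\noindent$\bullet$ The values, complete or partial, of the words in the current block.

\noindent$\bullet$ During a test, the current edge, the values of its $k$ words, the current $\kappa_r$, and the running sum of the $\kappa_r$. The edge is drawn at the start of its round, so no other word needs to be stored.

Each level uses $(H+1)d=O(1)$ bits, so the total is $O(J+\log m)$ bits. The transition probabilities are explicit rationals.

Let $s^*$ be the state at the last slot of an epoch in which $Y[t]$ and all stored keys are zero. It is reachable from every state. Keeping only the states reachable from $s^*$ gives an irreducible chain, which contains the support of $\nu$. Changing one owner level from $1$ to $2$ gives return times to $s^*$ that differ by one, so the chain is aperiodic. In its stationary version, the $Y$ component is the stationary two-state chain, and it differs from $C$ with probability at most $\eta$. \hfill$\blacksquare$

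\subsection{Proof of Lemma~\ref{lem:yes}}

Start from $\nu$. The scheduler transmits in all announcement slots, and so always knows its position in the epoch. In each round of a test, it transmits in all slots of the words that belong to a fixed cover of size at most $m/H$. The announced edge meets the cover, so the scheduler learns $\kappa_r$. At the end of the test it knows the key of the level-$J$ window.

In each block, it transmits in all slots of the word that lies in lane $0$ of the level-$J$ window. It also transmits in the ON segment of the burst field. Both actions require only the keys of the windows containing the block. These are known by induction. Indeed, by (\ref{eq:lane}), the words it has read in any completed window $U$ form one lane $y$ of $U$, with $y$ known. It therefore knows $z_U(y)$, and learns $s_U$ in part 4.

Per block, the expected number of transmissions is at most $V$ in the burst field, $V/h$ in the lane, $2V/h$ in the words of the test, and $V/h$ in announcements. The long-run usage is thus at most $(1+4/h)V/\tau\leq M$. By (\ref{eq:tau}), the throughput is at least
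\begin{align}
\frac V\tau\geq\frac{M}{(1+4/h)(1+1/h)}\geq(1-5/h)M. \nonumber
\end{align}
Lemma~\ref{lem:frame} transfers this bound from $\gamma^\nu$ to $\gamma$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:no}}\label{app:no}

\subsection{Proof Outline}

We first show that a key stays uniform unless the scheduler has read enough of its carrier (Lemma~\ref{lem:secret}). We then show that few burst locations lose this protection, relative to the amount of reading (Lemma~\ref{lem:count}). Finally, we bound the ACKs collected in each type of slot.

\subsection{Notation}

Fix any policy, started from $\nu$. A cell is \emph{touched} if the scheduler transmits in at least one of its slots. A word is \emph{read} if more than $\ell/4$ of its cells are touched.

A window $U$ of positive level is \emph{open} if, for some lane of $U$, all words of that lane in blocks owned by $U$ are read. A test is \emph{open} if, in every round, the word of some vertex of the announced edge is read. A window of any level is \emph{sealed} if it has a carrier and that carrier is not open.

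Let $\mathcal H_W$ consist of the seed, all owner levels, all edges, the keys of all windows other than $W$, and the actions and feedback before the burst field of the last block of $W$. The carrier of $W$ ends before $W$ begins, and its lanes do not depend on the key of $W$. Hence $\mathcal H_W$ determines whether $W$ is sealed.

We consider the first $L$ epochs, which contain $B=LH^J$ blocks. Let $Q$ be the number of words read in them. Let $N_{\rm cell}$, $N_{\rm burst}$ and $N_Y$ be the numbers of transmissions in cells, in burst fields and in part 5, respectively. Then
\begin{align}
Q\leq4N_{\rm cell}/\ell. \label{eq:Q}
\end{align}

\subsection{Secrecy of Sealed Keys}

\begin{lemma}\label{lem:secret}
On the event that $W$ is sealed, the key of $W$ is uniform given $\mathcal H_W$.
\end{lemma}

\noindent\textbf{Proof:} Fix $\Delta\in\F^2$. Adding $\Delta$ to the key of $W$ adds a fixed vector $\Delta'\in\F_2^d$ to the secret of its carrier. We compensate for this change in cells that the scheduler did not touch.

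In an unread word, the columns of $G$ that belong to untouched cells span $\F_2^d$. By a fixed rule, choose untouched cells whose columns sum to $\Delta'$. Flip their bits by exchanging the positions $2i$ and $2i+1$. This adds $\Delta'$ to the value of the word, and we call it \emph{shifting} the word.

If the carrier is a window $U$ that is not open, every lane of $U$ has an unread word in a block owned by $U$. Shift the first such word in each lane. All the strings $s_U+z_U(y)$ are then unchanged. No other mask involves these words, since a block has only one owner.

If the carrier is a test that is not open, take the first round $r$ in which no word of the announced edge is read. Shift these $k$ words, and add $\Delta'$ to $\kappa_r$. All announcements of the test are then unchanged.

Apart from the secret of its carrier, the key of $W$ affects only its burst field, if $W$ is a block, and the masks of windows that contain $W$ (including $W$ itself). These masks are announced in part 4 of the last block of $W$, or later. So, before the burst field of that block, the channel has changed only in untouched cells. By induction over the slots, the actions and feedback up to that point are unchanged, and hence so is $\mathcal H_W$.

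All choices above are functions of $\mathcal H_W$. The transformation is therefore an involution of the event that $W$ is sealed. It preserves probability, because it only permutes the values of independent uniform variables. It fixes $\mathcal H_W$ and adds $\Delta$ to the key. Since $\Delta$ is arbitrary, the lemma follows. \hfill$\blacksquare$

\subsection{Counting Unsealed Blocks}

\begin{lemma}\label{lem:count}
For large $h$, the expected number of unsealed blocks among the first $B$ is at most
\begin{align}
44\,\E[Q]/H+B/h+2H^J. \nonumber
\end{align}
\end{lemma}

\noindent\textbf{Proof:} Call a block a \emph{descendant} of its carrier, of that carrier's carrier, and so on. A test has $H^J$ descendants. A window of level $j\geq1$ that starts at block $i$ has $H^j$ descendants, which are consecutive and start at block $i+H^j+H^{j-1}+\cdots+H$. They thus lie in $[i,i+3H^j)$.

Discard the $2H^J$ blocks of the first two epochs. For every later block, the chain of carriers continues up to a test. Starting from an unsealed block, follow this chain for as long as the carriers are open. We end either at an open test, or at a window of positive level that is both open and sealed.

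Call a test or window \emph{heavy} if at least a quarter of its words are read. The endpoint of the chain falls into one of three cases, and we count the descendants in each.

\vspace{3pt}\noindent Case (1). \emph{An open window with fewer than half of the words read in every lane, or an open test that is not heavy.}

Fix a lane of a level-$j$ window, and go through its blocks in order. The owner level of a block is drawn after its words have passed. Given the seed, the keys and the past, it equals $j$ with probability at least $2^{-j}$. So the probability that the lane has at least $H^j/2$ unread words, none in a block owned by the window, is at most $(1-2^{-j})^{H^j/2}$. By a union bound over lanes, the window falls into this case with probability at most $H\exp(-(H/2)^j/2)$.

A test that is not heavy has at least $R/2$ rounds in which fewer than $m/2$ words are read. In such a round, the vertices read do not form a cover. The edge is independent of everything observed before its announcement, so it avoids these vertices with conditional probability at least $1/|\mathcal E|$. By (\ref{eq:R}), the test falls into this case with probability at most $(1-1/|\mathcal E|)^{R/2}\leq e^{-h}$.

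There are $B/H^j$ windows of level $j$, and $B/H^J$ tests. The expected number of descendants in this case is therefore at most
\begin{align}
B\Big(e^{-h}+H\sum_{j\geq1}e^{-(H/2)^j/2}\Big)\leq B/h. \nonumber
\end{align}

\noindent Case (2). \emph{A heavy window or a heavy test.}

The heavy windows that are maximal under inclusion are disjoint. Such a window $[i,i+H^j)$ contains at least $H^{j+1}/4$ read words. The descendants of all windows inside it lie in $[i,i+3H^j)$. By (\ref{eq:R}), a heavy test contains at least $H^{J+1}/4$ read words, and it has $H^J$ descendants. Hence this case accounts for at most $12Q/H$ blocks.

\vspace{3pt}\noindent Case (3). \emph{A sealed window that is not heavy, but has a lane in which at least half of the words are read.}

A separate bound for each level would lose a factor $J$. We avoid this by telescoping the second-moment estimate for lines in a plane, familiar from the Kakeya problem \cite{Cordoba}.

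For a window $W$ of level $j$, let $f_W(y)$ be the fraction of words read in lane $y$, minus the fraction read in all of $W$. Thus $\sum_yf_W(y)=0$. Put
\begin{align}
\Phi_W=H^j\sum_{y\in\F}f_W(y)^2. \nonumber
\end{align}
For a block, $\Phi_W$ is at most the number of its words that are read. For a window in Case (3), some lane has $f_W(y)\geq1/4$, so $\Phi_W\geq H^j/16$. By (\ref{eq:lane}),
\begin{align}
f_W(y)=\frac1H\sum_{x\in\F}f_{W_x}(y+\sigma_Wx). \label{eq:rec}
\end{align}
The Cauchy--Schwarz inequality then shows that
\begin{align}
\Psi_W:=\sum_{x\in\F}\Phi_{W_x}-\Phi_W\geq0. \nonumber
\end{align}
Summing over all windows of positive level in the first $L$ epochs, the terms telescope, and
\begin{align}
\sum_W\Psi_W\leq\sum_{\text{blocks }W}\Phi_W\leq Q. \label{eq:tele}
\end{align}

Now suppose that $W$ is sealed, and condition on $\mathcal H_W$. This fixes the functions $f_{W_x}$, while $\sigma_W$ is uniform by Lemma~\ref{lem:secret}. For $x\neq x'$, the map $(y,\sigma)\mapsto(y+\sigma x,y+\sigma x')$ is a bijection of $\F^2$. So when we square (\ref{eq:rec}), sum over $y$ and average over $\sigma_W$, all cross terms vanish. This gives
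\begin{align}
\E[\Phi_W\mid\mathcal H_W]=\frac1H\sum_{x\in\F}\Phi_{W_x}, \nonumber
\end{align}
that is, $\E[\Psi_W\mid\mathcal H_W]=(H-1)\E[\Phi_W\mid\mathcal H_W]$. By (\ref{eq:tele}), the expected sum of $\Phi_W$ over all sealed windows of positive level is at most $\E[Q]/(H-1)$. The expected number of descendants in this case is thus at most $16\,\E[Q]/(H-1)\leq32\,\E[Q]/H$.

Adding the three cases proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:no}}

We begin with a simple search bound. Suppose that a field has $P$ segments of $v$ slots each, that exactly one segment is ON, and that this segment is uniform given the seed and the past. Let $s$ be the number of segments in which the scheduler would transmit if it received only NACKs. Its expected number of ACKs is at most $vs/P$. It transmits at least $i$ times if the $i$-th of these segments is ON, and at least $s$ times if none of them is. Its expected number of transmissions is therefore at least
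\begin{align}
\frac{s(s+1)}{2P}+s\Big(1-\frac sP\Big)\geq\frac s2. \nonumber
\end{align}
So, in expectation, the field yields at most $2v/P$ ACKs per transmission.

We now bound the expected number of ACKs in each type of slot.

\noindent$\bullet$ \emph{Cells.} The search bound with $P=w$ and $v=1$ gives at most $\E[N_{\rm cell}]/h$.

\noindent$\bullet$ \emph{Burst fields of sealed blocks.} Lemma~\ref{lem:secret} and the search bound give at most
\begin{align}
(2V/H^2)\,\E[N_{\rm burst}]=(64h^3/H)\,\E[N_{\rm burst}]. \nonumber
\end{align}

\noindent$\bullet$ \emph{Burst fields of unsealed blocks.} Each yields at most $V$ ACKs. Lemma~\ref{lem:count} and (\ref{eq:Q}) give at most
\begin{align}
(352h^2/H)\,\E[N_{\rm cell}]+BV/h+2VH^J. \nonumber
\end{align}

\noindent$\bullet$ \emph{Announcements.} By (\ref{eq:announce}), these give at most $BV/h$.

\noindent$\bullet$ \emph{Part 5.} Condition on the seed and on all random choices other than $Y$. The scheduler then sees $Y$ only through its own transmissions in part 5. Such a transmission succeeds with probability at most $p_{11}$ if the previous one succeeded, and with probability at most $b_s$ otherwise. The expected number $X$ of ACKs thus satisfies $X\leq b_s\E[N_Y]+(p_{11}-b_s)X$. Hence $X\leq c\,\E[N_Y]$.

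For large $h$, both $1/h+352h^2/H$ and $64h^3/H$ are at most $c$. Over the first $L$ epochs we obtain
\begin{align}
\E[\text{ACKs}]\leq c\,\E[\text{transmissions}]+2BV/h+2VH^J. \nonumber
\end{align}
Epoch lengths are i.i.d.\ and bounded, with mean $H^J\tau$. Replacing the first $L$ epochs by the first $\lfloor B\tau\rfloor$ slots therefore changes both expectations by $O(\sqrt L)$. Divide by $B\tau$ and let $L\to\infty$. For any policy satisfying (\ref{eq:budget}), the long-run throughput is at most $cM+2V/(h\tau)\leq(c+2/h)M$. Lemma~\ref{lem:frame} transfers this bound from $\gamma^\nu$ to $\gamma$. \hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:hard} and \ref{prop:frame}}\label{app:main}

Fix $h$ large enough that Lemmas~\ref{lem:size}--\ref{lem:no} hold, that $5/h\leq\epsilon$, and that $M\leq M_0$. The last condition can be met because $M\leq1/H^2$. This choice of $M$ does not depend on the hypergraph.

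\subsection{Proof of Proposition~\ref{prop:hard}}

Given a hypergraph from the gap problem of \cite{DGKR}, take the least admissible $J$. Since $|\mathcal E|\leq m^k$, we have $J=O(\log m)$. By Lemma~\ref{lem:size}, the construction is a polynomial-time reduction to $\eta$-close channels. Lemmas~\ref{lem:yes} and \ref{lem:no} give the two cases. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:frame}}

Fix a hypergraph with one edge and a sufficiently large constant number $m$ of vertices, and let $J$ grow. The first channel is the one constructed in Section~\ref{sec:channel}. It has $\gamma(M)\geq(1-\epsilon)M$ by Lemma~\ref{lem:yes}.

The second channel is the same, except that the final announcement of each test is an independent uniform string. In analysing it, declare that no test is open. Lemma~\ref{lem:secret} still holds: for a level-$J$ window, use the transformation that changes only its key. Tests then drop out of the proof of Lemma~\ref{lem:count}, which was the only place where the size of the covers was used. Hence the bound of Lemma~\ref{lem:no} applies, and the second channel has $\gamma(M)\leq(c+\epsilon)M$.

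Start both channels from $\nu$, and condition on the owner levels, which fix the timing. Consider an interval of $T\leq R$ slots. If it meets no final announcement, the two laws on it clearly agree. Otherwise it meets exactly one final announcement, and it is disjoint from the first round of that test. In the first channel, the vector $\kappa_1$ of that test affects only the first round and the final announcement. The final announcement is thus uniform and independent of the rest of the interval, just as in the second channel. So the laws agree on every interval of length $T$. Moving the interval to infinity shows that the stationary laws agree.

By the proof of Lemma~\ref{lem:size}, both channels are $\eta$-close and have at most $n=2^{\beta J}$ states, for an integer constant $\beta$. For large $J$ we have $R\geq H^{J+1}/m\geq2^J=n^{1/\beta}$. This proves (i) and (ii) with $\alpha=1/\beta$. Finally, for $T\leq n^\alpha$ the two channels have the same $\gamma_T(M)$, and for the second channel this is at most $(c+\epsilon)M$ by Lemma~\ref{lem:frame}. \hfill$\blacksquare$

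\end{document}
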